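# The number of distinct coefficient matrices needed for a band of complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ICCRI method of Xiao and Zhang solves a complex symmetric system through subsystems that share one real coefficient matrix. We ask what this economy costs when the same $m$ exact solves with matrices $\alpha_jW+T$, $\alpha_j>0$, must serve all systems $(W+i\omega T)x=b$, $0<\omega_-\le\omega\le\omega_+$, with a common right-hand side. Here $W$ is symmetric positive definite, $T$ is symmetric positive semi-definite, and residuals are measured in the $W^{-1}$-norm. Define $k$ by $\cot^2\frac{\pi}{4k}<\omega_+/\omega_-\le\cot^2\frac{\pi}{4k+4}$. Any $m$ such matrices can be replaced by $m$ others, at most $\min\{m,2k-1\}$ of them distinct, without increasing the minimal residual for any $W,T,b$ or any frequency in the band. This number is best possible for every $m$. Thus, for $m\ge2$, identical matrices always suffice if and only if $\omega_+/\omega_-\le3+2\sqrt2$. If a loss by a factor independent of $m$ is allowed, the exact number is $k$. For $s$ isolated frequencies, $2s-1$ matrices suffice and may be necessary, and there $T$ need only have a positive semi-definite symmetric part.

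*2020 Mathematics Subject Classification.* Primary 65F10; Secondary 41A20.

*Keywords.* Complex symmetric linear systems, ICCRI method, rational Krylov space, repeated poles, frequency sweep.

## 1. Motivation and formulation of the problem

Frequency domain analysis leads to families of complex symmetric linear systems

$$(W+i\omega T)x(\omega)=b,\qquad \omega\in\Omega, \tag{1}$$

where $b\in\mathbb C^n$ and $\Omega\subset(0,\infty)$ is compact. The matrix $W\in\mathbb R^{n\times n}$ is symmetric positive definite. Except in Section 4, $T\in\mathbb R^{n\times n}$ is symmetric positive semi-definite.

Many iterations reduce one such system to subsystems with real positive definite matrices $\alpha W+T$. Examples are the PMHSS method with $V=W$ [2], the two-parameter scale-splitting method [10], and the scheme

$$\begin{cases}(\alpha_1W+T)x^{(l+\frac12)}=(1-i\omega\alpha_1)Tx^{(l)}+\alpha_1b,\\ (\alpha_2W+T)x^{(l+1)}=(\alpha_2+i/\omega)Wx^{(l+\frac12)}-ib/\omega.\end{cases} \tag{2}$$

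For $\omega=1$ this is the GCRI method [6], and for $\alpha_1\alpha_2=1$ it becomes the CRI method [13]. Xiao and Zhang [14] took $\alpha_1=\alpha_2$. Their ICCRI method needs only one factorization, and at quasi-optimal parameters it converges at least as fast as CRI. Likewise, the parameters minimizing the bound in [10] make the two coefficient matrices proportional.

This raises the question of whether distinct coefficient matrices are ever useful, and if so, how many. We pose it for the whole family (1), whose members can share their solves.

**The shared-solve method.** Given a list $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_m)$ of positive numbers, compute

$$(\alpha_1W+T)y_1=b,\qquad(\alpha_jW+T)y_j=Wy_{j-1}\quad(2\le j\le m).$$

For each $\omega$, return a vector of $\mathcal K(\boldsymbol\alpha)=\operatorname{span}_{\mathbb C}\{y_1,\dots,y_m\}$ attaining

$$E(\boldsymbol\alpha,\omega)=\min_{x\in\mathcal K(\boldsymbol\alpha)}\big\|W^{-1/2}\big(b-(W+i\omega T)x\big)\big\|_2 .$$

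Put $E(\boldsymbol\alpha,\Omega)=\sup_{\omega\in\Omega}E(\boldsymbol\alpha,\omega)$. The number of distinct entries of $\boldsymbol\alpha$, written $\#\boldsymbol\alpha$, is the number of factorizations. With $T_W=W^{-1/2}TW^{-1/2}$ we have

$$\mathcal K(\boldsymbol\alpha)=\Big\{W^{-1/2}p(T_W)\prod_{j=1}^m(\alpha_jI+T_W)^{-1}W^{-1/2}b:\ \deg p<m\Big\}. \tag{3}$$

By induction, this space contains the results of any $m$ successive solves with these matrices whose right-hand sides combine $b$ with products of $W$ and $T$ with earlier results. It therefore covers all the iterations above, started from zero and with any polynomial acceleration.

The space (3) is a rational Krylov space in the sense of Ruhe [9], and minimal residual methods of this kind are studied in [1]. Knizhnerman, Druskin and Zaslavsky [7] derived poles for a frequency band from a Zolotarev problem, aiming at the optimal worst-case rate. Börner, Ernst and Güttel [5] saved factorizations in time-dependent problems by numerically optimizing a few repeated real poles. The closest exact results concern the exponential function. There a single repeated pole is optimal among real poles, both locally (Nørsett and Wolfbrandt [8]) and uniformly on a half-line (Borwein [4]). To our knowledge, the number of distinct real poles needed for a frequency band has not been determined, nor bounded independently of $m$.

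In Section 2 we bound this number in terms of the ratio of the band's endpoints alone. The bounds hold for each individual $W,T,b$. In Section 3 we show that they are exact. Section 4 treats finitely many frequencies and nonsymmetric $T$, Section 5 gives explicit examples, and Section 6 concludes.

## 2. Reduction of the number of coefficient matrices

We use the notation

$$S=(T_W-I)(T_W+I)^{-1},\qquad \zeta=\frac{1+i\omega}{1-i\omega}=e^{i\theta},\qquad t_j=\frac{\alpha_j-1}{\alpha_j+1},\qquad Q_{\boldsymbol\alpha}(z)=\prod_{j=1}^m(1-t_jz).$$

Thus $S$ is symmetric with spectrum in $[-1,1)$, $\omega=\tan(\theta/2)$, and $t_j\in(-1,1)$. Let $\Gamma=\{\zeta:\omega\in\Omega\}$.

**Lemma 2.1.** *For two lists of length $m$ and every $\omega>0$,*

$$E(\boldsymbol\beta,\omega)\le\Big|\frac{Q_{\boldsymbol\beta}(\zeta)}{Q_{\boldsymbol\alpha}(\zeta)}\Big|\;\big\|Q_{\boldsymbol\alpha}(S)Q_{\boldsymbol\beta}(S)^{-1}\big\|_2\;E(\boldsymbol\alpha,\omega).$$

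*Proof.* The substitution $z=(\lambda-1)/(\lambda+1)$ sends the zero of $1+i\omega\lambda$ to $\zeta$. By (3), the weighted residuals belonging to $\mathcal K(\boldsymbol\alpha)$ are therefore exactly the vectors

$$R(S)W^{-1/2}b,\qquad R=N/Q_{\boldsymbol\alpha},\quad\deg N\le m,\quad R(\zeta)=1. \tag{4}$$

Multiplying $R$ by $Q_{\boldsymbol\alpha}(z)Q_{\boldsymbol\beta}(\zeta)/\big(Q_{\boldsymbol\beta}(z)Q_{\boldsymbol\alpha}(\zeta)\big)$ gives a function of the form (4) for $\boldsymbol\beta$. □

We thus want a denominator that is larger on the spectrum and smaller on $\Gamma$. Let $K$ be compact, with $[-1,1]\subset K\subset\{|z|<1\}\cup\{\pm1\}$. A *balance function* is a function

$$F(t)=\int_K\log|1-tz|\,d\mu(z)-\int_\Gamma\log|1-tz|\,d\sigma(z),\qquad-1<t<1,$$

where $\mu$ and $\sigma$ are probability measures. The next lemma bounds the number of distinct values at an extremum by counting critical points, in the spirit of the degree principle for symmetric polynomials [12].

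**Lemma 2.2.** *For every list $\boldsymbol\alpha$ of length $m$ there are a balance function $F$ and a function*

$$U(z)=c+\sum_{j=1}^dn_j\log|1-\tau_jz|,\qquad n_j>0,\quad\sum_jn_j=m,$$

*with distinct $\tau_j\in(-1,1)$, such that*

$$U\ge\log|Q_{\boldsymbol\alpha}|\ \text{ on }K,\qquad U\le\log|Q_{\boldsymbol\alpha}|\ \text{ on }\Gamma. \tag{5}$$

*Either one of the following may be required in addition:*

*(i) the $n_j$ are integers and $F'$ has at least $d$ distinct zeros;*

*(ii) $F'$ has at least $2d-1$ distinct zeros.*

*Proof.* Consider all functions $U=c+\sum_{l=1}^mw_l\log|1-s_lz|$ with $s_l\in[-1,1]$ that satisfy (5). For (i) take all $w_l=1$. For (ii) allow $w_l\ge0$ with sum $m$, omitting terms of weight zero. The function $\log|Q_{\boldsymbol\alpha}|$ is admissible.

Evaluating (5) at $0$ gives $c\ge0$. Evaluating it at a point of $\Gamma$ bounds $c$ from above, because $|1-se^{i\theta}|\ge\sin\theta$. The value $U(z)$ is continuous in the parameters for $z\ne\pm1$, and upper semicontinuous for $z=\pm1$. So the admissible parameters form a compact set. By (5) at $z=\pm1$, no point $s_l=\pm1$ has positive weight.

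Maximize $c=U(0)$ over this set, and collect equal points into $\tau_1,\dots,\tau_d$. Let $V\subset C(K\cup\Gamma)$ be the real span of $1$ and the functions $\operatorname{Re}\frac{z}{1-\tau_jz}$. In case (ii), include also $\log|1-\tau_jz|-\log|1-\tau_1z|$.

Each $v\in V$ is a first variation of $U$, uniformly on $K\cup\Gamma$, obtained by moving $c$, the $\tau_j$ and, in case (ii), the weights. If $v>0$ on $K$ and $v<0$ on $\Gamma$, a small step would preserve (5) and increase $U(0)$. Hence $V$ does not meet the open convex cone of functions with these signs.

The Hahn–Banach and Riesz theorems give nonnegative measures $\mu$ on $K$ and $\sigma$ on $\Gamma$, not both zero, with $\int v\,d\mu=\int v\,d\sigma$ for $v\in V$. Since $1\in V$, we may normalize both to mass one. Their balance function satisfies $F'(\tau_j)=0$ for all $j$. In case (ii) we also have $F(\tau_1)=\dots=F(\tau_d)$, and Rolle's theorem gives $d-1$ further zeros. □

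**Lemma 2.3.** *Let $s_1,\dots,s_r$ be distinct zeros of $F'$, and let $D(z)=\prod_j(1-s_jz)$. For a real polynomial $h$ of degree at most $r$, let $\widehat h$ be the harmonic extension of $h(\cos\theta)/|D(e^{i\theta})|^2$ to the unit disc. Then $\int\widehat h\,d\mu=\int\widehat h\,d\sigma$.*

*Proof.* The functions $1$ and $z/(1-s_jz)$ form a basis of the space of quotients $P/D$ with $P$ real and $\deg P\le r$. So $\operatorname{Re}(P/D)$ has equal integrals against $\mu$ and $\sigma$. On the circle, $\operatorname{Re}(P\overline D)$ is a polynomial of degree at most $r$ in $\cos\theta$. If it vanishes identically, then $P/D$ is an imaginary constant, so $P=0$. By equality of dimensions, every $h$ arises in this way. □

In the rest of this section and in Section 3, $K=[-1,1]$ and $\Omega=[\omega_-,\omega_+]$, with $\kappa=\omega_+/\omega_->1$. The change $(T,\omega,\alpha_j)\mapsto(cT,\omega/c,c\alpha_j)$ preserves $E$, so we assume $\omega_-\omega_+=1$. Then

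$$\Gamma=\{e^{i\theta}:\delta\le\theta\le\pi-\delta\},\qquad\tan(\delta/2)=\kappa^{-1/2}.$$

Define the integer $k\ge1$ by

$$\cot^2\frac{\pi}{4k}<\kappa\le\cot^2\frac{\pi}{4k+4},\qquad\text{that is,}\qquad\frac{\pi}{2k+2}\le\delta<\frac{\pi}{2k}. \tag{6}$$

The main step is the following count. It uses the Bernstein–Szegő polynomials and a test function of the kind used in the Chebyshev–Markov–Stieltjes inequalities [11, §§2.6, 3.41].

**Proposition 2.4.** *Put $\gamma(t)=\arctan\big(\frac{1+t^2}{1-t^2}\tan\delta\big)$. If $s_1,\dots,s_{2p}$, $p\ge1$, are distinct zeros of the derivative of a balance function, then*

$$2\delta+\sum_{j=1}^{2p}\gamma(s_j)\le\pi. \tag{7}$$

*In particular, this derivative has at most $2k-1$ distinct zeros.*

*Proof.* Since $\gamma(t)\ge\delta$, with equality only at $t=0$, the last assertion follows from (6) and (7) with $p=k$.

Suppose that (7) fails. We construct a polynomial that contradicts Lemma 2.3. For $a\in(-1,1)$ put

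$$D(z)=\prod_{j=1}^{2p}(1-s_jz),\qquad q(z)=(1-az)^2D(z).$$

*Step 1: choice of $a$.* The argument of $e^{i\theta/2}(1-te^{-i\theta})$ is

$$\psi_t(\theta)=\arctan\Big(\frac{1+t}{1-t}\tan\frac\theta2\Big).$$

It increases strictly from $0$ to $\pi/2$ on $[0,\pi]$. The addition formula for the tangent gives

$$\psi_t(\delta)+\frac\pi2-\psi_t(\pi-\delta)=\gamma(t).$$

Let $\Psi=2\psi_a+\sum_j\psi_{s_j}$, and set

$$A(a)=\Psi(\delta),\qquad B(a)=(p+1)\pi-\Psi(\pi-\delta).$$

Then $A+B=2\gamma(a)+\sum_j\gamma(s_j)>\pi$. So the open sets $\{A>\pi/2\}$ and $\{B>\pi/2\}$ cover $(-1,1)$. The first contains all $a$ near $1$, and the second all $a$ near $-1$. By connectedness they intersect. Fix $a$ in their intersection.

*Step 2: an orthogonal polynomial.* The formula

$$g(\cos\theta)=\operatorname{Re}\big(e^{i(p+1)\theta}\,\overline{q(e^{i\theta})}\big)=|q(e^{i\theta})|\cos\Psi(\theta)$$

defines a polynomial of degree at most $p+1$. As $\Psi$ increases from $0$ to $(p+1)\pi$, it has $p+1$ simple zeros $u_0>\dots>u_p$ in $(-1,1)$. By the choice of $a$,

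$$u_p<-\cos\delta<\cos\delta<u_0. \tag{8}$$

For every real polynomial $f$ of degree at most $p$,

$$\int_0^{2\pi}\frac{g(\cos\theta)f(\cos\theta)}{|q(e^{i\theta})|^2}\,d\theta=\operatorname{Re}\int_0^{2\pi}\frac{e^{i(p+1)\theta}f(\cos\theta)}{q(e^{i\theta})}\,d\theta=0, \tag{9}$$

because the last integrand extends analytically to the disc and vanishes at the origin.

*Step 3: the test function.* Put

$$v(u)=\prod_{j=1}^{p-1}(u-u_j),\qquad h(u)=(u-u_0)(u-u_p)v(u)^2 .$$

Then $h$ has degree $2p$ and is a constant multiple of $gv$. For $x\in(-1,1)$, the function

$$\varphi(u)=\frac{(1+a^2-2au)^2}{1+x^2-2xu}$$

is convex on $[-1,1]$, being the square of an affine function divided by a positive affine function. Let $\ell$ be its affine interpolant at $u_0$ and $u_p$. Convexity gives $h\,(\varphi-\ell)\ge0$ on $[-1,1]$. The Poisson formula and (9) with $f=v\ell$ now yield

$$\widehat h(x)=\frac{1-x^2}{2\pi}\int_0^{2\pi}\frac{h\varphi}{|q|^2}\,d\theta=\frac{1-x^2}{2\pi}\int_0^{2\pi}\frac{h\,(\varphi-\ell)}{|q|^2}\,d\theta\ge0 .$$

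Let $h_1=h+\varepsilon v^2$ with $\varepsilon>0$. Then $\widehat h_1>0$ on $(-1,1)$, and also at $\pm1$ because $h_1(\pm1)>0$. By (8), $\widehat h_1\le0$ on $\Gamma$ for small $\varepsilon$. Hence $\int\widehat h_1\,d\mu>0\ge\int\widehat h_1\,d\sigma$, contrary to Lemma 2.3. □

**Theorem 2.5.** *Let $k$ be given by (6), and let $\boldsymbol\alpha$ be a list of length $m$. There are lists $\boldsymbol\beta$ and $\boldsymbol\beta'$ of length $m$, depending only on $\boldsymbol\alpha$ and the band $\Omega$, such that the following hold for every symmetric positive definite $W$, every symmetric positive semi-definite $T$, every $b$ and every $\omega\in\Omega$.*

*(i) $\#\boldsymbol\beta\le\min\{m,2k-1\}$ and $E(\boldsymbol\beta,\omega)\le E(\boldsymbol\alpha,\omega)$.*

*(ii) $\#\boldsymbol\beta'\le k$ and $E(\boldsymbol\beta',\omega)\le(4/\sin^3\delta)^{k-1}E(\boldsymbol\alpha,\omega)$, where $\sin\delta=2\sqrt\kappa/(\kappa+1)$.*

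*Proof.* (i) Take $U$ from Lemma 2.2(i). By Proposition 2.4, $U=c+\log|Q_{\boldsymbol\beta}|$ with $\#\boldsymbol\beta\le2k-1$. By (5), the two factors in Lemma 2.1 are at most $e^{-c}$ and $e^{c}$.

(ii) Take $U$ from Lemma 2.2(ii). Now $2d-1\le2k-1$, so $d\le k$. If $d=1$, the weight is the integer $m$ and we finish as in (i).

If $d\ge2$, apply (7) with $p=1$ to two of the points $\tau_j$, which are zeros of $F'$ by the proof of Lemma 2.2. One of them, say $\tau_1$, satisfies $\gamma(\tau_1)\le\pi/2-\delta$. This means $\tau_1^2\le\cos2\delta$, and so $1-|\tau_1|\ge\sin^2\delta$.

Let $f_j=n_j-\lfloor n_j\rfloor$. The sum of the $f_j$ is an integer not exceeding $k-1$. Moving all these fractional weights to $\tau_1$ gives a list $\boldsymbol\beta'$ with

$$\log|Q_{\boldsymbol\beta'}(z)|=U(z)-c+\sum_jf_j\log\Big|\frac{1-\tau_1z}{1-\tau_jz}\Big| .$$

Each quotient has modulus at least $\frac12\sin^2\delta$ on $[-1,1]$ and at most $2/\sin\delta$ on $\Gamma$. Lemma 2.1 and (5) give the claim. □

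**Corollary 2.6.** *Let $\kappa\le3+2\sqrt2$ and $\alpha_1,\alpha_2>0$. There is $\beta>0$ such that scheme (2) with parameters $(\beta,\beta)$ has spectral radius no larger than with $(\alpha_1,\alpha_2)$, for all $W,T$ as above and all $\omega\in\Omega$.*

*Proof.* Here $k=1$. The iteration matrix of (2) has the eigenvalues

$$\frac{(1-z^2)\,Q_{\boldsymbol\alpha}(\zeta)}{(1-\zeta^2)\,Q_{\boldsymbol\alpha}(z)},\qquad z\in sp(S).$$

By (5), passing to the list $(\beta,\beta)$ of Theorem 2.5(i) increases none of their moduli. □

**Remark 2.7.** The comparison holds separately in each eigencomponent of $S$. Hence Theorem 2.5 also holds for the best error in the $W$-norm and, when $W$ and $T$ commute, for the minimal Euclidean residual.

## 3. Comparison with methods using fewer matrices

We now show that neither count can be lowered. This remains true if the competing list may depend on $W,T,b$ and only the largest residual over the band is compared.

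**Lemma 3.1.** *Given a list $\boldsymbol\alpha$ of length $m$ and $0<\vartheta<1$, there are positive definite diagonal matrices $W,T$ of order $m+1$ and a real vector $b$ such that*

$$E(\boldsymbol\beta,\Omega)\ge\vartheta\,\max_\Gamma\Big|\frac{Q_{\boldsymbol\beta}}{Q_{\boldsymbol\alpha}}\Big|\;E(\boldsymbol\alpha,\Omega)>0$$

*for all lists $\boldsymbol\beta$ of length $m$. This holds for any nonempty compact $\Omega\subset(0,\infty)$.*

*Proof.* Take $W=I$, $b=(\varepsilon,1,\dots,1)^\top$ and $S=\operatorname{diag}(z_0,\dots,z_m)$, with distinct $z_l\in(-1,1)$ and $z_0=0$. Let $L_l$ be the Lagrange basis for these nodes. For the list $\boldsymbol\beta$, the only constraint that (4) puts on the values $R(z_l)$ is

$$\sum_lL_l(\zeta)Q_{\boldsymbol\beta}(z_l)R(z_l)=Q_{\boldsymbol\beta}(\zeta).$$

Minimizing $\sum_l|R(z_l)|^2b_l^2$ under this constraint gives

$$E(\boldsymbol\beta,\omega)=|Q_{\boldsymbol\beta}(\zeta)|\Big(\varepsilon^{-2}|L_0(\zeta)|^2+\sum_{l\ge1}|L_l(\zeta)|^2Q_{\boldsymbol\beta}(z_l)^2\Big)^{-1/2}.$$

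Since $|Q_{\boldsymbol\beta}(z_l)|\le2^m$, this equals $(1+o(1))\,\varepsilon|Q_{\boldsymbol\beta}(\zeta)/L_0(\zeta)|$ as $\varepsilon\to0$, uniformly in $\boldsymbol\beta$ and $\zeta\in\Gamma$. On the circle, $|L_0(\zeta)|$ is a constant multiple of $\prod_{l\ge1}|1-z_l\zeta|$, which tends uniformly to $|Q_{\boldsymbol\alpha}(\zeta)|$ as $z_l\to t_l$. Choose the $z_l$ close to the $t_l$, and then $\varepsilon$ small. □

For a probability measure $\nu$ on $[-1,1]$, put $U_\nu(\zeta)=\int\log|1-t\zeta|\,d\nu(t)$.

**Lemma 3.2.** *There is $C=C(\kappa)$ with the following property. Let $\nu,\nu'$ be probability measures on $[-1,1]$, with $\nu$ supported in $[-\varepsilon,\varepsilon]$ and $U_{\nu'}\le U_\nu$ on $\Gamma$. Then the differences $\Delta_r=\int t^r\,d(\nu'-\nu)$ satisfy*

$$|\Delta_r|\le C\varepsilon^{2k},\qquad1\le r\le2k-1.$$

*Proof.* By (6), the angles $\theta_j=(2j-1)\pi/(2k)$, $1\le j\le k$, lie in the open interval $(\delta,\pi-\delta)$. They satisfy $\prod_j|1-te^{i\theta_j}|^2=1+t^{2k}$. Summing the hypothesis over these angles gives

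$$\tfrac12\int t^{2k}\,d\nu'\le\int\log(1+t^{2k})\,d\nu'\le\int\log(1+t^{2k})\,d\nu\le\varepsilon^{2k}.$$

Uniformly for $|t|\le1$ and $\delta\le\theta\le\pi-\delta$, Taylor's theorem gives

$$\log|1-te^{i\theta}|=-\sum_{r=1}^{2k-1}\frac{t^r}{r}\cos r\theta+O(t^{2k}).$$

Hence $P(\theta)=\sum_{r=1}^{2k-1}r^{-1}\Delta_r\cos r\theta\ge-C_1\varepsilon^{2k}$ on $[\delta,\pi-\delta]$.

Every cosine polynomial of this form satisfies $\sum_jP(\theta_j)=0$. If it is nonnegative on $[\delta,\pi-\delta]$, it has $k$ double zeros as a polynomial of degree at most $2k-1$ in $\cos\theta$, and so vanishes. By compactness and homogeneity, its minimum on $[\delta,\pi-\delta]$ is at most $-c_1\max_r|\Delta_r|$ for some $c_1=c_1(\kappa)>0$. Take $C=C_1/c_1$. □

**Theorem 3.3.** *Let $k$ be given by (6). All lists below have length $m$.*

*(i) For every $m$ there are a list $\boldsymbol\alpha$, symmetric positive definite $W,T$ of order $m+1$, a real $b$ and a number $\lambda>1$ such that*

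$$E(\boldsymbol\beta,\Omega)\ge\lambda E(\boldsymbol\alpha,\Omega)>0\qquad\text{whenever }\#\boldsymbol\beta<\min\{m,2k-1\}.$$

*(ii) There is $\eta=\eta(\kappa)>0$ such that, for every multiple $m$ of $k$, such $\boldsymbol\alpha,W,T,b$ can be chosen with*

$$E(\boldsymbol\beta,\Omega)\ge e^{\eta m}E(\boldsymbol\alpha,\Omega)>0\qquad\text{whenever }\#\boldsymbol\beta<k.$$

*Proof.* (i) Let $d=\min\{m,2k-1\}$; we may assume $d\ge2$. Let $M\subset\mathbb R^m$ be the set of vectors with at most $d-1$ distinct coordinates. It is a finite union of subspaces of dimension $d-1$. Consider

$$\Pi(s)=\Big(\sum_js_j,\ \sum_js_j^2,\ \dots,\ \sum_js_j^d\Big).$$

The set $\Pi(M)$ has measure zero in $\mathbb R^d$. The derivative of $\Pi$ has rank $d$ at vectors with distinct coordinates, so $\Pi(\mathbb R^m)$ has interior points. Choose $\tau$ with $\Pi(\tau)\notin\Pi(M)$, and let $\boldsymbol\alpha$ correspond to $t_j=\varepsilon\tau_j$.

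We claim that for small $\varepsilon>0$,

$$\max_{\zeta\in\Gamma}\frac{\prod_j|1-s_j\zeta|}{|Q_{\boldsymbol\alpha}(\zeta)|}>1\qquad\text{for all }s\in M\cap[-1,1]^m. \tag{10}$$

Otherwise there are counterexamples $s=s(\varepsilon)$ along a sequence $\varepsilon\to0$. Lemma 3.2, applied to the normalized counting measures, gives $\Pi(s/\varepsilon)\to\Pi(\tau)$. The second component of $\Pi$ shows that $s/\varepsilon$ is bounded. Any limit point lies in $M$ and has image $\Pi(\tau)$, a contradiction.

Fix such an $\varepsilon$. The left side of (10) is continuous on a compact set, so its minimum exceeds $1$. Apply Lemma 3.1 with $\vartheta$ close to $1$.

(ii) We may assume $k\ge2$. Let $\nu$ be uniformly distributed on the points $\varepsilon j/k$, $1\le j\le k$. Suppose that, along a sequence $\varepsilon\to0$, there are probability measures $\nu'$ on $[-1,1]$, supported on at most $k-1$ points, with $U_{\nu'}\le U_\nu$ on $\Gamma$. The Hankel matrices

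$$\Big(\int(t/\varepsilon)^{r+l}\,d\nu'\Big)_{r,l=0}^{k-1}$$

are singular. By Lemma 3.2 they converge to the corresponding matrix of $\nu$, which is positive definite and independent of $\varepsilon$. This is impossible.

Fix a small $\varepsilon$. The probability measures supported on at most $k-1$ points of $[-1,1]$ form a compact set. So there is $\eta>0$ with $\max_\Gamma(U_{\nu'}-U_\nu)\ge2\eta$ for all of them. Let $\boldsymbol\alpha$ correspond to the atoms of $\nu$, each repeated $m/k$ times. Then $\max_\Gamma|Q_{\boldsymbol\beta}/Q_{\boldsymbol\alpha}|\ge e^{2\eta m}$ whenever $\#\boldsymbol\beta<k$. Apply Lemma 3.1 with $\vartheta=e^{-\eta}$. □

**Remark 3.4.** An exponential loss does not require a special right-hand side. If $\|S\|_2\le\rho<1$, then Lemma 2.1 with the lists exchanged gives

$$E(\boldsymbol\beta,\omega)\ge\Big(\frac{1-\rho}{1+\rho}\Big)^m\Big|\frac{Q_{\boldsymbol\beta}(\zeta)}{Q_{\boldsymbol\alpha}(\zeta)}\Big|\,E(\boldsymbol\alpha,\omega).$$

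Take $\boldsymbol\alpha$ as in (ii) and $\rho=\tanh(\eta/2)$. Every list with $\#\boldsymbol\beta<k$ then loses a factor of at least $e^{\eta m}$ at some frequency, for all such $S$ and all $b$.

## 4. Finitely many frequencies and nonsymmetric matrices

In this section $T$ is any real matrix with $T+T^\top$ positive semi-definite, as occurs in convection-diffusion problems. Then $\|S\|_2\le1$, and Lemma 2.1 holds unchanged. Von Neumann's inequality gives $\|f(S)\|_2\le\max_{|z|\le1}|f(z)|$ for rational $f$ with no poles in the closed disc.

**Theorem 4.1.** *Let $\omega_1,\dots,\omega_s>0$ be distinct, and put*

$$Z(\omega)=\prod_{j=1}^s\Big(\frac{\omega-\omega_j}{\omega+\omega_j}\Big)^2.$$

*For every list $\boldsymbol\alpha$ of length $m$ there is a list $\boldsymbol\beta$ of length $m$ with $\#\boldsymbol\beta\le2s-1$ such that*

$$E(\boldsymbol\beta,\omega)\le\Big(\frac{1+Z(\omega)}{1-Z(\omega)}\Big)^mE(\boldsymbol\alpha,\omega)$$

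*for all $\omega>0$, all symmetric positive definite $W$, all $T$ with positive semi-definite symmetric part, and all $b$. In particular, nothing is lost at $\omega_1,\dots,\omega_s$.*

*Proof.* Let $\Gamma=\{e^{i\theta_1},\dots,e^{i\theta_s}\}$ correspond to the given frequencies. Apply Lemma 2.2(i) with $K=[-1,1]\cup\{|z|\le\rho\}$, $\rho<1$. If $F'$ had $2s$ distinct zeros, Lemma 2.3 would apply to $h(u)=\prod_j(u-\cos\theta_j)^2$. But $\widehat h>0$ on $K$ and $\widehat h=0$ on $\Gamma$. Hence $d\le2s-1$.

Let $\rho\to1$. The parameters remain in the compact admissible set for $K=[-1,1]$ from the proof of Lemma 2.2. A limit point gives $c$ and $\boldsymbol\beta$, with $\#\boldsymbol\beta\le2s-1$, such that $c+\log|Q_{\boldsymbol\beta}/Q_{\boldsymbol\alpha}|$ is nonnegative on the closed disc and zero on $\Gamma$. Denote its value at $\zeta$ by $\Phi(\omega)$. Lemma 2.1 and von Neumann's inequality give

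$$E(\boldsymbol\beta,\omega)\le e^{\Phi(\omega)}E(\boldsymbol\alpha,\omega).$$

Since $1-t_j\zeta=(1-t_j)(1-i\alpha_j\omega)/(1-i\omega)$, there is a real $c'$ with

$$\Phi(\omega)=c'+\frac12\sum_{j=1}^m\big[\log(1+\beta_j^2\omega^2)-\log(1+\alpha_j^2\omega^2)\big]. \tag{11}$$

This function is analytic for $\operatorname{Re}\omega>0$. The imaginary part of each logarithm has the sign of $\operatorname{Im}\omega$ and modulus less than $\pi$. Thus $|\operatorname{Im}\Phi|<m\pi/2$, and $\tanh(\Phi/(2m))$ maps the half-plane into the unit disc.

Each $\omega_j$ is at least a double zero, because $\Phi\ge0$ on the positive axis. The Schwarz lemma gives $\tanh(\Phi(\omega)/(2m))\le Z(\omega)$ for $\omega>0$, which is the assertion. □

**Proposition 4.2.** *For each $s$, the number $2s-1$ cannot be lowered in general, even for symmetric positive definite $T$.*

*Proof.* Let $s\ge2$ and $m=2s-1$, and let $\boldsymbol\alpha$ have distinct entries. The Blaschke product $B(z)=z\prod_j\frac{z-t_j}{1-t_jz}$ has degree $2s$ and satisfies $B(\pm1)=1$. So the solutions $\zeta_l$ of $B=-1$ form $s$ conjugate pairs on the circle. Let $\Gamma$ consist of those in the upper half-plane.

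For $R=P/Q_{\boldsymbol\alpha}$ with $\deg P\le m$, the function $R/(z(1+B))$ is $O(z^{-2})$ at infinity. Its residues therefore sum to zero. Since $\zeta_lB'(\zeta_l)=-|B'(\zeta_l)|$, this gives

$$R(0)=\sum_{l=1}^{2s}\frac{R(\zeta_l)}{|B'(\zeta_l)|}.$$

Taking $R=1$ shows that the weights sum to one. If $P$ is real, $P(0)=1$ and $|R|\le1$ on $\Gamma$, then $R(\zeta_l)=1$ for all $2s$ points. Hence $P=Q_{\boldsymbol\alpha}$. So (10) holds with $d=2s-1$, and Lemma 3.1 applies as before. □

**Corollary 4.3.** *Let $W,T$ be as in Theorem 4.1. For every list of length $m$ and every band of ratio $\kappa$, a list of length $m$ with at most*

$$2\big\lceil\pi^{-2}\log(4\kappa)\log(12m)\big\rceil-1$$

*distinct entries increases $E$ by a factor of at most $2$ throughout the band.*

*Proof.* Zolotarev's $s$ points in $[\omega_-,\omega_+]$ satisfy $\max_\Omega Z\le4\exp(-\pi^2s/\log(4\kappa))$; see [3, Section 3]. With $s$ equal to the ceiling above, $Z\le1/(3m)$. By convexity, $2m\operatorname{artanh}\frac1{3m}\le2\operatorname{artanh}\frac13=\log2$. □

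**Remark 4.4.** Symmetry cannot simply be dropped from Theorem 2.5(i). Suppose that $E(\boldsymbol\beta,\omega)\le E(\boldsymbol\alpha,\omega)$ on a band for all $W,T,b$ of this section, and fix $|z|<1$. Take a real normal $S$ with more than $m$ distinct eigenvalues, all tending to $z$ or $\bar z$, and a $b$ with components along all of them. Lemma 2.1 with the lists exchanged shows that $|Q_{\boldsymbol\beta}/Q_{\boldsymbol\alpha}|$ is no larger anywhere on $\Gamma$ than at $z$. It is therefore constant on $\Gamma$, and the expression (11) shows that the two lists agree up to order.

## 5. Explicit examples

Table 1 evaluates (6). For wide bands, $k\sim\frac\pi4\sqrt\kappa$.

Table 1: Exact numbers of distinct matrices for symmetric $W,T$ (endpoints rounded).

| $\kappa=\omega_+/\omega_-$ | No loss ($m\ge2k-1$) | Loss bounded in $m$ |
|---|---|---|
| $(1,\ 5.83]$ | 1 | 1 |
| $(5.83,\ 13.93]$ | 3 | 2 |
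| $(13.93,\ 25.27]$ | 5 | 3 |
| $(25.27,\ 39.86]$ | 7 | 4 |
| $(39.86,\ 57.70]$ | 9 | 5 |

**Example 5.1.** For a single frequency the reduction is elementary. With $\tan\phi=\alpha\omega$ and $\lambda\ge0$,

$$\frac{\alpha+\lambda}{|\alpha+i/\omega|}=\sin\phi+\lambda\omega\cos\phi,$$

which is log-concave in $\phi\in(0,\pi/2)$. By Jensen's inequality, all $\alpha_j$ may be replaced by

$$\beta=\frac1\omega\tan\Big(\frac1m\sum_j\arctan(\alpha_j\omega)\Big).$$

**Example 5.2.** The first threshold is already visible in scheme (2). Let $W=T$ and $\omega_-\omega_+=1$, and put $w=\omega_+-\omega_-$. The spectral radius is

$$\frac{\sqrt{(1+\alpha_1^2\omega^2)(1+\alpha_2^2\omega^2)}}{\omega(1+\alpha_1)(1+\alpha_2)}.$$

For identical matrices, its maximum over the band is smallest at $\alpha_1=\alpha_2=1$, where it equals $\sqrt{w^2+4}/4$.

For the CRI choice $\alpha_1\alpha_2=1$, the maximum is $\sqrt{w^2+a^2}/(2+a)$, where $a=\alpha_1+\alpha_2\ge2$. When $w>2$, that is, when $\kappa>3+2\sqrt2$, we may take $a=w^2/2$. This gives the strictly smaller value

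$$\frac{w}{\sqrt{w^2+4}}=\frac{\kappa-1}{\kappa+1}.$$

For $\kappa=16$ the two values are $17/16$ and $15/17$. In that case no single matrix makes (2) converge on the whole band, whereas two matrices do.

## 6. Conclusions

For symmetric positive definite $W$, symmetric positive semi-definite $T$ and a common right-hand side, the identical coefficient matrices of the ICCRI method can always be used without loss exactly when the band ratio is at most $3+2\sqrt2$ (for $m\ge2$). In general the exact number of distinct matrices is $\min\{m,2k-1\}$, and it is $k$ when a factor independent of $m$ is allowed.

These counts concern exact solves and zero or bounded loss. The losses in Theorem 3.3 can be small, and by Corollary 4.3 a factor $2$ is achieved with $O(\log(4\kappa)\log(12m))$ matrices. The replacement lists of Theorem 2.5 come from an extremal problem that does not involve $W$, $T$ or $b$, but we have not given an efficient algorithm for computing them.
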